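# Approximating Directed Multicuts in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Directed Multicut (DM) problem we are given an $n$-node directed graph with edge capacities and a set of ordered node pairs, and we seek an edge set of minimum capacity $opt$ that separates all the pairs. The best published ratio in terms of $n$ is $n^{1/3+o(1)}$, due to Bodwin and Samborska. For polynomially bounded integer capacities and every fixed $\varepsilon>0$, we give a randomized algorithm with expected ratio $\tilde O(\min\{n^{1/3},\sqrt{opt}\})$ and expected running time $O(n^{\omega+\varepsilon})$. Here $\omega$ is the exponent of matrix multiplication, and the hidden polylogarithmic factor depends on $\varepsilon$. No finite ratio can be achieved with a time exponent below $\omega$, unless triangle detection has such an exponent. We also obtain expected ratio $\tilde O(n^{1/3})$, in the same time, for Directed Sparsest Cut with polynomially bounded integer demands.

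**Keywords:** directed graphs; multicuts; sparsest cut; approximation; matrix multiplication

## 1. INTRODUCTION AND PRELIMINARIES

The input to the *Directed Multicut* (DM) problem is a simple directed graph $G=(V,E)$ with $n$ nodes, $m$ edges and positive integer capacities $u_e$, together with a set $K$ of ordered pairs of distinct nodes. An edge set *separates* $(s,t)$ if it meets every $(s,t)$-path. A *multicut* separates every pair in $K$, and $opt$ is the least capacity of a multicut. In *Directed Sparsest Cut* the pairs have positive integer demands. There we minimize the *sparsity* of an edge set, which is its capacity divided by the demand it separates.

Cheriyan, Karloff and Rabani [8] approximated DM within $O(\sqrt{n\log n})$. The ratio was lowered to $O(\sqrt n)$ by Gupta [11], to $\tilde O(n^{11/23})$ by Agarwal, Alon and Charikar [1], and to $n^{o(1)}\min\{n^{1/3},\sqrt{opt}\}$ by Bodwin and Samborska [5]. All these algorithms round the dual of the multicommodity flow program, whose integrality gap is $\tilde\Omega(n^{1/7})$ [9]. That program can be solved approximately in time $\tilde O(mn)$ [16] or $m^{1+o(1)}|K|$ [7]. For dense graphs with many pairs, this is cubic before the rounding begins.

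Kortsarts, Kortsarz and Nutov [13] looked for faster algorithms and obtained ratio $O(n^{2/3})$ in time $\tilde O(nm^2)$. Their work raises the question of how much accuracy must be traded for speed. We show that the ratio of [5] can be attained in essentially the best known time for *checking* a multicut in a dense graph.

Throughout, capacities and demands are bounded by a polynomial in $n$, and $\varepsilon\in(0,1)$ is an arbitrary fixed constant. The notation $\tilde O$ hides factors polylogarithmic in $n$, whose degree may depend on $\varepsilon$. The exponent of matrix multiplication is $\omega<2.372$ [2].

**Theorem 1.1.** *There is a randomized algorithm for DM with expected running time $O(n^{\omega+\varepsilon})$ that always returns a multicut. Its expected capacity is $\tilde O(\min\{n^{1/3},\sqrt{opt}\})\cdot opt$.*

The exponent $\omega$ is conditionally optimal, by a standard reduction. Given an undirected graph, take three copies of its node set. For each ordered adjacent pair $(a,b)$, add the edges $a_1b_2$ and $a_2b_3$, and put $(a_1,b_3)$ in $K$. Then $opt>0$ exactly when the graph has a triangle. So an algorithm with any finite ratio detects triangles.

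The main step is a fast rounding theorem. For edge lengths $y\ge0$, write $d_y$ for the distance, $y(E)=\sum_e y_e$, and $u\cdot y=\sum_e u_ey_e$.

**Theorem 1.2.** *Given rational lengths $y\ge 0$ of $\tilde O(1)$ bits each, one can find in expected time $O(n^{\omega+\varepsilon})$ an edge set that separates all pairs with $d_y(s,t)\ge1$. Its expected capacity is $\tilde O(\min\{n^{1/3},\sqrt{y(E)}\})\,(u\cdot y)$.*

**Theorem 1.3.** *Directed Sparsest Cut has a randomized algorithm with expected ratio $\tilde O(n^{1/3})$ and expected running time $O(n^{\omega+\varepsilon})$.*

Section 2 proves Theorem 1.2. Section 3 computes suitable lengths and derives the other two theorems.

The obstacle to fast rounding is that the method of [5] solves a separate flow problem for each pair it cuts, and each problem may span most of the graph. We charge this *time* to the quantity to which [13] charges deleted edges: the number of pairs joined by a path. A flow computation on $h$ nodes takes about $h^2$ time, so it should disconnect about $h^2$ pairs. We enforce this on average by recursively separating the pairs that have a small end.

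**Remark.** The exponent $1/3$ is due to [5], and we do not improve it. We also take from [5] the normalization of the instance, the random level cuts with bounded slopes, and the plan of counting witness paths that meet a base path. Lemmas 2.2, 2.4 and 2.5 rework that analysis with polylogarithmic loss. Section 3.1 adapts the orderings and stars of [3], the top-down decomposition of [17], the cut-matching game [12, 15] and ball growing [14]. Section 3.2 uses exponential prices as in [10]. For unit capacities and $opt$ polynomially larger than $n$, the ratio $\tilde O(n^{2/3}/opt^{1/3})$ of [13] is smaller than ours.

We write $a\leadsto b$ if $a$ reaches $b$, allowing $a=b$, and put $I(s,t)=\{v:s\leadsto v\leadsto t\}$. Every path between two nodes of $I(s,t)$ stays in $I(s,t)$. The set of edges leaving a node set $S$ is $\delta(S)$. The *congestion* of a flow is its largest ratio of load to capacity. We write $\log$ for the binary logarithm, and assume that $n$ exceeds a suitable constant. Since $\varepsilon$ is arbitrary, it suffices to prove time bounds of $\tilde O(n^{\omega+\varepsilon})$.

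We use the following known algorithms.

* A product of $q\times q$ integer matrices with $\tilde O(1)$-bit entries, or the transitive closure of a $q$-node graph, takes $\tilde O(q^{\omega+\varepsilon})$ time.
* For polynomially bounded nonnegative integer lengths, estimates $d\le\tilde d\le2d$ of all distances can be found in the same time [19].
* A minimum cost flow on $q$ edges, with integer data polynomial in $n$, takes deterministic time $\tilde O(q^{1+o(1)})$ [6]. Distances in its residual graph give an optimal dual solution in expected time $\tilde O(q)$ [4]. The endpoints and amounts in a path decomposition take $\tilde O(q)$ time with dynamic trees [18].

## 2. ROUNDING A FRACTIONAL MULTICUT

We first normalize the instance. Replace each length below $1/(2n)$ by zero, and each other length by the least power of two that is at least $2\min\{y_e,1\}$. Lengths grow by a factor of at most 4, and distances of at least 1 remain at least 1. We keep the name $y$. If $y(E)<1$, there is nothing to cut. Otherwise put
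$$\mu=u\cdot y,\qquad L=\big\lceil\log^2n\cdot\min\{n^{1/3},\sqrt{y(E)}\}\big\rceil .$$
Delete the edges longer than $1/L$. Their capacity is at most $L\mu$.

The edges with a common tail $v$ and a common positive length form a *bundle*. For each bundle $X$, add a node $v_X$ and an edge $vv_X$ of that length, with cost $\lceil L^2u(X)/\mu\rceil$. Move the tails of the edges of $X$ to $v_X$ and give them length zero. Deleting $vv_X$ stands for deleting $X$.

The resulting graph $H$ has $N=O(n\log n)$ nodes and at most $N$ edges of positive length. Their total length is at most $\min\{2n/L,y(E)\}\le L^2$. Hence their costs $c_e$ are positive integers with
$$\sum_e c_ey_e\le2L^2. \tag{1}$$
It suffices to separate all pairs at distance at least 1 in $H$ by deleting edges of positive length and of expected total cost $\tilde O(L^3)$.

### 2.1. The Algorithm

Let $d$ be the distance in the initial graph $H$, and compute estimates $d\le\tilde d\le2d$. These are never updated. In contrast, $I(s,t)$ refers to the current graph. For $0\le j\le J=\lceil2/\varepsilon\rceil$, put $r_j=16^{j-J}$ and $h_j=N^{j/J}$.

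**Definition 2.1.** *The two $j$-ends of a pair $(s,t)$ are*
$$A_j(s,t)=\{v\in I(s,t):\tilde d(s,v)<r_j\},\qquad B_j(s,t)=\{v\in I(s,t):\tilde d(v,t)<r_j\}.$$
*The pair is $j$-small if $s\leadsto t$, $\tilde d(s,t)\ge r_j$, and one of its $j$-ends has at most $h_j$ nodes.*

Every connected pair at distance at least 1 is $J$-small. No pair is $0$-small, because $2/L<r_0$ forces each end to contain two nodes. Given the transitive closure, two matrix products give the sizes of all $j$-ends.

For a $j$-small pair $i=(s_i,t_i)$, fix an end of size at most $h_j$ and call it $Z_i$. It can only shrink as edges are deleted. If $Z_i=A_j(s_i,t_i)$, set
$$S_i=\{v:\tilde d(s_i,v)<r_{j-1}\},\qquad T_i=\{v:\tilde d(s_i,v)\ge r_j/4\}.$$
Otherwise set $S_i=\{v:\tilde d(v,t_i)\ge r_j/4\}$ and $T_i=\{v:\tilde d(v,t_i)<r_{j-1}\}$. Since $d(s_i,t_i)\ge r_j/2$, the triangle inequality gives in both cases
$$\tilde d(s_i,v)<r_{j-1}\Rightarrow v\in S_i,\qquad \tilde d(v,t_i)<r_{j-1}\Rightarrow v\in T_i. \tag{2}$$

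**Definition 2.2.** *A $\lambda$-potential for $i$ is a function $\phi:I(s_i,t_i)\to[0,1]$ that equals 0 at nodes of $S_i$ and 1 at nodes of $T_i$, and satisfies $\phi(b)-\phi(a)\le\lambda y_{ab}$ for every edge $ab$ inside $I(s_i,t_i)$. Its cost is $\sum c_{ab}(\phi(b)-\phi(a))^+$, summed over those edges that have positive length.*

**Lemma 2.1.** *For $\lambda\ge1/r_0$ a $\lambda$-potential exists. If $\lambda$ has $O(\log n)$ bits and $Z_i$ is given, a cheapest one can be found in expected time $\tilde O(|Z_i|^{2+\varepsilon/2})$. It increases only along edges inside $Z_i$.*

**Proof.** We have $d(S_i,T_i)\ge r_j/8-r_{j-1}\ge r_0$, so $\min\{1,d(S_i,\cdot)/r_0\}$ is a $\lambda$-potential.

By symmetry, assume $Z_i=A_j(s_i,t_i)$. Consider an edge inside $I(s_i,t_i)$ that is not inside $Z_i$. Its tail is at distance at least $r_j/2-1/L\ge r_j/4$ from $s_i$, so it lies in $T_i$. Such an edge contributes no constraint and no cost.

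It remains to optimize on $H[Z_i]$, with $S_i$ and $T_i$ each contracted to a node. Replace each edge $e$ by an uncapacitated arc of cost $\lambda y_e$ and, if $y_e>0$, a parallel arc of capacity $c_e$ and cost 0. Add an uncapacitated arc from $T_i$ to $S_i$ of cost $-1$. Our problem is the dual of minimum cost circulation in this network. Truncating a dual solution to $[0,1]$ does not increase its cost. ∎

Put $\rho=\lceil2\log N\rceil$, $p_k=2^{k-\rho}$ and $\lambda_k=(1+k/\rho)/r_0$. The algorithm calls Cut$(J)$, where Cut$(0)$ does nothing.

> **Procedure** Cut$(j)$
>
> **Initialization:** Let $\mathcal D$ be the set of pairs that are currently $j$-small.
>
> **For** $k=0,\dots,\rho$ **do:**
>
> (a) Compute the transitive closure. Select each connected pair of $\mathcal D$ independently with probability $p_k$.
>
> (b) For each selected pair $i$, find a cheapest $\lambda_k$-potential $\phi_i$ and choose $\xi_i$ independently and uniformly in $[0,1)$.
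>
> (c) For all selected $i$, delete the edges $ab$ inside $I(s_i,t_i)$ with $\phi_i(a)\le\xi_i<\phi_i(b)$.
>
> (d) Call Cut$(j-1)$.
>
> **End For**

Edges of length zero are never deleted. Since $p_\rho=1$, the call separates every pair of $\mathcal D$, so the algorithm is correct. The whole recursion has $O((\rho+1)^J)=\tilde O(1)$ rounds.

### 2.2. The Analysis

Fix a round $k<\rho$ of a call Cut$(j)$, and condition on everything before it. We use this round to bound the cost and time of the next one.

For every connected $i\in\mathcal D$, selected or not, fix in advance the potential $\phi_i$ that step (b) would return. Let $H'$ be the graph after step (c), and $H''$ the graph after step (d). Unless stated otherwise, reachability now refers to $H'$. Define
$$g_i(a,b)=\begin{cases}(\phi_i(b)-\phi_i(a))^+&\text{if } s_i\leadsto a\leadsto b\leadsto t_i,\\0&\text{otherwise.}\end{cases}$$
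Then
$$g_i(a,b)\le g_i(a,v)+g_i(v,b)\qquad\text{whenever } a\leadsto v\leadsto b. \tag{3}$$

**Lemma 2.2.** *Put $\nu=12\ln N/p_k$. With probability at least $1-N^{-10}$,*
$$\sum_i g_i(a,b)\le\nu\qquad\text{for all nodes }a,b. \tag{4}$$

**Proof.** Fix $a,b$. Each pair $i$ whose potential is defined at both nodes separates them with probability at least $p_k(\phi_i(b)-\phi_i(a))^+$, independently of the other pairs. If these differences sum to more than $\nu$, then $a\leadsto b$ with probability at most $e^{-p_k\nu}=N^{-12}$. A union bound finishes the proof. ∎

Assume (4) in the next three lemmas. The first one controls the running time.

**Lemma 2.3.** *In $H''$ we have $\sum_i|I(s_i,t_i)|\le4\nu N^2/h_{j-1}$.*

**Proof.** Let $x$ belong to $I(s_i,t_i)$ in $H''$, and suppose that $\phi_i(x)\le1/2$. By (2), $\tilde d(x,t_i)\ge r_{j-1}$. The pair $(x,t_i)$ survived step (d), so it was not $(j-1)$-small in $H'$. Thus $B_{j-1}(x,t_i)$ has more than $h_{j-1}$ nodes in $H'$. By (2), each such node $b$ has $\phi_i(b)=1$, and hence $g_i(x,b)\ge1/2$.

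If $\phi_i(x)>1/2$, apply the same argument to $A_{j-1}(s_i,x)$. In either case $\sum_b(g_i(x,b)+g_i(b,x))\ge h_{j-1}/2$. Sum over $i$ and $x$, and use (4). ∎

We turn to the cost. Write $\lambda=\lambda_k=O(1)$ and $\beta=1/(8\rho)$.

**Definition 2.3.** *The $i$-weight of an edge $ab$ of $H'$ is $g_i(a,b)$. An $i$-chain is a sequence of edges $a_1b_1,\dots,a_qb_q$ of positive $i$-weight and total $i$-weight at least $\beta$, such that $b_l\leadsto a_{l+1}$ and $\phi_i(b_l)\le\phi_i(a_{l+1})$ for all $l<q$.*

A chain has at most $N$ edges and weight at most 1. Make $c_e$ *copies* of each edge $e$ of positive length. For each $i$, take a maximal family $\Pi_i$ of $i$-chains that use pairwise disjoint sets of copies. Let $\Pi$ be the disjoint union of these families.

**Lemma 2.4.** *In $H'$, and hence in $H''$, a connected pair $i$ has a $\lambda_{k+1}$-potential of cost at most $2|\Pi_i|$.*

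**Proof.** Call an edge of positive length *saturated* if $\Pi_i$ uses all its copies. Take a path from $S_i$ to $T_i$ inside $I(s_i,t_i)$. Consider its edges $ab$ for which $\phi_i(b)$ exceeds all earlier values on the path. Their intervals $[\phi_i(a),\phi_i(b)]$ cover $[0,1]$.

Suppose the intervals of the unsaturated ones cover measure at least $2\beta$. Pass to a minimal subfamily with the same union. Its odd-numbered intervals are pairwise disjoint, and so are its even-numbered ones. One of these two groups is an $i$-chain, contradicting the maximality of $\Pi_i$. So the saturated edges of the path have $i$-weight at least $1-2\beta$.

Give each saturated edge length equal to its $i$-weight divided by $1-2\beta$, and give the other edges length zero. Take the distance from $S_i$ inside $I(s_i,t_i)$, truncated at 1. This is a $\lambda_{k+1}$-potential, since $\lambda_k/(1-2\beta)\le\lambda_{k+1}$. Its cost is at most the total weight of $\Pi_i$ divided by $1-2\beta$. ∎

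**Lemma 2.5.** $|\Pi|=\tilde O(\nu L^3)$.

**Proof.** In $g_i$ and in statements about reachability, a copy stands for its tail. Write $w_\pi(z)$ for the weight of the copy $z$ in the chain $\pi$. Then $w_\pi(z)\le\lambda y_z\le\lambda/L\le\beta/8$.

The *front* and *back* of a chain are its shortest prefix and shortest suffix of weight at least $\beta/4$. Weight at least $\beta/4$ lies between them. Hence $g_i(z,z')\ge\beta/4$ for $z$ in the front and $z'$ in the back of an $i$-chain.

*Step 1: choosing a base chain.* For $\pi,Q\in\Pi$ put
$$\sigma(\pi,Q)=\sum_z\frac{w_\pi(z)w_Q(z)}{\lambda y_z},$$
where $z$ runs over the copies in both fronts. We call these copies *shared*. Each term is at most $\min\{w_\pi(z),w_Q(z)\}$.

Let $D(z)$ be the total weight of $z$ in all fronts. By the Cauchy–Schwarz inequality and (1),
$$\sum_{\pi,Q}\sigma(\pi,Q)=\sum_z\frac{D(z)^2}{\lambda y_z}\ge\frac{(\beta|\Pi|/4)^2}{2\lambda L^2}.$$
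So for some $Q$, the numbers $\sigma_\pi=\sigma(\pi,Q)$ sum to at least $\beta^2|\Pi|/(32\lambda L^2)$. It remains to show that $\sum_\pi\sigma_\pi=\tilde O(\nu L)$.

*Step 2: counting chains that meet $Q$.* Arrange the elements of $Q$, in order, in a balanced binary search tree. The *hubs* of an element are its $O(\log N)$ ancestors, itself included. Any two elements have a common hub lying weakly between them.

A shared copy $z$ of $\pi\in\Pi_i$ is *exceptional* for $\pi$ if $g_i(z,b)\ge\beta/8$ for some hub $b$ of $z$. Distinct chains through a copy belong to distinct pairs. So by (4), each copy is exceptional for $\tilde O(\nu)$ chains. Since $Q$ has weight at most 1, exceptional terms contribute $\tilde O(\nu)$ to $\sum_\pi\sigma_\pi$.

Let $\Pi'$ consist of the chains that have a nonexceptional shared copy. Take such an $i$-chain, such a copy $z$, and any $z'$ in its back. Let $q(z')$ be the last element of $Q$ that reaches $z'$, and let $b$ be a common hub between $z$ and $q(z')$. Then $z\leadsto b\leadsto z'$, and (3) gives $g_i(b,z')\ge\beta/8$.

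The hubs of $q(z')$ depend only on $z'$. Thus, by (4), each copy lies in the backs of $\tilde O(\nu)$ chains of $\Pi'$. Every back has $y$-length at least $\beta/(4\lambda)$, so (1) yields
$$|\Pi'|=\tilde O(\nu L^2). \tag{5}$$
In particular, the chains of $\Pi'$ with $\sigma_\pi<8\lambda/L$ contribute $\tilde O(\nu L)$.

*Step 3: large overlaps.* Lay out the copies of $Q$ in order along a subinterval of $[0,1]$, giving $z$ length $w_Q(z)$. A point stands for the copy containing it. Put
$$U_i(x)=\int\frac{g_i(x,v)+g_i(v,x)}{|x-v|}\,dv.$$

Let $\pi\in\Pi_i$ have $\sigma_\pi\ge8\lambda/L$. Split its shared copies, in the order of $\pi$, into three consecutive groups that each contribute at least $\sigma_\pi/4$. The first and last groups each occupy length at least $\sigma_\pi/4$. For $x$ in the first and $x'$ in the last, the middle group ensures that $g_i(x,x')\ge\sigma_\pi/4$.

Every $v$ between $x$ and $x'$ satisfies $x\leadsto v\leadsto x'$. If $x<x'$, this follows from $Q$. If $x'<x$, then $Q$ and $\pi$ together put all three in one strong component. Averaging (3) over these $v$ gives $U_i(x)+U_i(x')\ge\sigma_\pi/4$. Therefore $U_i\ge\sigma_\pi/8$ throughout the first group or throughout the last. The integral of $U_i$ over the shared copies of $\pi$ is thus at least $\sigma_\pi^2/32$.

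Chains of the same pair use disjoint copies, and $g_i(x,v)=0$ when $x$ and $v$ lie in the same copy. For a copy of length $w$, the integral of $1/|x-v|$ over $x$ inside it and $v$ outside it is at most $2w\ln(e/w)$. By (4) and concavity,
$$\sum_{\pi:\ \sigma_\pi\ge8\lambda/L}\sigma_\pi^2\le32\sum_i\int U_i\le128\,\nu\sum_{z\in Q}w_Q(z)\ln\frac e{w_Q(z)}=O(\nu\log N).$$
By (5) and the Cauchy–Schwarz inequality, the remaining chains of $\Pi'$ contribute $\tilde O(\nu L)$. ∎

**Proof of Theorem 1.2.** We bound the expected cost and time of steps (a)–(c) in each of the $\tilde O(1)$ rounds. Round 0 selects at most one pair in expectation, and every potential costs $O(L^2)$ by (1).

Consider round $k+1$, and note that $p_{k+1}\nu=O(\log N)$. The event that (4) fails is negligible, since the cost and time of these steps are $O(N^6)$ even then. Given (4), Lemmas 2.4 and 2.5 bound the expected total cost of the selected potentials by $2p_{k+1}|\Pi|=\tilde O(L^3)$. This also bounds the expected cost of step (c).

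Every potential of a connected pair costs at least 1. So the expected number of selected pairs is $\tilde O(L^3)=\tilde O(n)$, and listing their sets $Z_i$ takes expected time $\tilde O(n^2)$. By Lemmas 2.1 and 2.3, computing and applying their potentials takes expected time
$$\tilde O\Big(p_{k+1}\,h_j^{1+\varepsilon/2}\sum_i|Z_i|\Big)=\tilde O\big(N^2h_j^{1+\varepsilon/2}/h_{j-1}\big)=\tilde O(n^{2+\varepsilon}).$$
The remaining work consists of the distance estimates and $\tilde O(1)$ transitive closures and matrix products. ∎

## 3. COMPUTING THE LENGTHS

A fractional solution within a polylogarithmic factor is enough for our purposes.

**Lemma 3.1.** *For each pair $s\ne t$, let $b_{st}$ be $\infty$ or a polynomially bounded nonnegative integer. In time $\tilde O(n^{\omega+\varepsilon})$ one can find lengths $y$ and amounts $0\le x_{st}\le b_{st}$ such that:*

1. *the amounts $x$ can be routed simultaneously with congestion $\tilde O(1)$;*
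2. *$u\cdot y=O(1+\sum x_{st})$;*
3. *$d_y(s,t)\ge1$ whenever $x_{st}<b_{st}$.*

We first reduce this lemma to graphs in which every path nearly respects a fixed order of the nodes.

### 3.1. Ordering the Nodes

Node weights $w$ are *routable* in a graph if every demand matrix whose row and column sums are bounded by $w$ can be routed there with congestion $O(\log^3n)$.

**Lemma 3.2.** *Let a $q$-node subgraph of $G$ have polynomially bounded nonnegative integer node weights $w$ of total $W>0$. In time $\tilde O(q^{\omega+\varepsilon})$ one can find in it either*

(a) *a set $S$ with $\min\{w(S),w(\bar S)\}\ge10u(\delta(S))+\Omega(W/\log^3n)$, or*

(b) *a set $A$ with $w(A)\ge0.9W$ such that the restriction of $w$ to $A$ is routable.*

**Proof.** Put $\tau=W/(100q)$ and place $\lfloor w(v)/\tau\rfloor$ tokens at each node $v$. Their number $k$ lies between $99q$ and $100q$. Put $h=\lfloor k/8\rfloor$. We run at most $T=O(\log^3n)$ rounds, with $\xi=1/(300T)$. We maintain a doubly stochastic $k\times k$ matrix $M$ and a matrix $0\le M^\circ\le M$, both initially the identity. Let $x_a$ be the columns of $M$, and let $\Psi=\sum_a\|x_a-\mathbf1/k\|^2$. The distance between tokens is the Euclidean distance between their columns. One matrix product gives all these distances.

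*Choosing two sets.* We find disjoint sets $P,P'$ of $h$ tokens each with
$$\sum_{b\in P'}\operatorname{dist}(b,P)^2=\Omega(\Psi/\log^2k). \tag{6}$$
Put $r=\sqrt{\Psi/k}$. Suppose that some token $c$ has at least $h$ tokens within distance $r/2$. Let $P$ consist of $h$ of these, and let $P'$ consist of the $h$ other tokens farthest from $c$. The numbers $(\|x_b-x_c\|-r/2)^+$ vanish on $P$ and are at most $\operatorname{dist}(b,P)$. Their squares sum to at least $(\sqrt\Psi-\sqrt k\,r/2)^2=\Psi/4$, which gives (6).

Otherwise, repeatedly grow a ball around a remaining token, in steps of $s=r/(2\lceil\log k\rceil)$, until one more step would at most double its number of remaining tokens. Keep the ball as a cluster, and remove the enlarged ball. Each cluster has radius at most $r/2$, hence fewer than $h$ tokens. The clusters are more than $s$ apart and contain at least $k/2$ tokens. Divide them into two groups of at least $h$ tokens each, and choose $P$ and $P'$ from these groups. Again (6) holds.

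*Routing between them.* With capacities $10u$, compute maximum flows from $P$ to $P'$ and from $P'$ to $P$, where each token sends or receives at most $\tau$. Suppose that, say, the first has value below $(1-\xi)h\tau$. A minimum cut $S$ then satisfies
$$10u(\delta(S))+\tau|P\setminus S|+\tau|P'\cap S|<(1-\xi)h\tau.$$
Both $\tau|P\cap S|$ and $\tau|P'\setminus S|$ exceed $10u(\delta(S))+\xi h\tau$, which gives (a).

Otherwise let $R^\circ$ record the amounts sent between tokens, divided by $\tau$, with the identity outside $P\cup P'$. Complete it to a doubly stochastic matrix $R$ by adding total mass at most $\xi k$ in $P\times P'$ and $P'\times P$. Multiply $M$ on the right by $(I+R)/2$, and $M^\circ$ by $(I+R^\circ)/2$. By convexity and the parallelogram law, $\Psi$ drops by at least $\frac14\sum R_{ab}\|x_a-x_b\|^2$. By (6), within $T$ rounds we reach $\Psi\le1/(4k^2)$, and we stop. All entries have $\tilde O(1)$ bits over a common denominator.

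*Extracting $A$.* Now every entry of $M$ is at least $1/(2k)$, and the entries of $M-M^\circ$ sum to at most $T\xi k/2$. Concatenating the flows routes $\tau M^\circ$ with congestion at most $10T$.

Call $(a,b)$ *linked* if $M^\circ_{ab}\ge1/(4k)$. At most $2T\xi k^2$ pairs are unlinked. A token is *good* if its row and its column each contain at most $k/3$ unlinked pairs. All but $12T\xi k=0.04k$ tokens are good. Let $A$ consist of the nodes that have a token and at which at least half the tokens are good. The other nodes weigh at most $q\tau+0.08k\tau\le0.09W$.

A node of $A$ weighs at most $4\tau$ per good token, so spread its demands evenly over its good tokens. For good $a,b$ there are at least $k/3$ tokens $c$ with both $(a,c)$ and $(c,b)$ linked. Split the demand from $a$ to $b$ evenly among them. A linked pair receives at most $24\tau/k$, so the congestion is $O(T)$. This gives (b). ∎

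Call a graph with ordered nodes *$\kappa$-ordered* if every simple path crosses each gap between consecutive nodes at most $\kappa$ times.

**Lemma 3.3.** *It suffices to prove Lemma 3.1 for $\kappa$-ordered graphs with $\tilde O(n)$ nodes and $\kappa=\tilde O(1)$.*

**Proof.** We recursively order a subgraph $F$ with $q\ge2$ nodes, starting from $G$, and select disjoint edge sets called *cores*. We maintain an edge set $Y$, initially $E(F)$, with the following invariant: deleting $Y$ and the cores from $F$ leaves strong components of at most $q/2$ nodes. While $Y\ne\emptyset$, apply Lemma 3.2 to $F$, where $w(v)$ is the capacity of the edges of $Y$ at $v$.

* In case (b), move the edges of $Y$ inside $A$ to a new core. At most a fifth of $u(Y)$ remains.
* In case (a), let $S'$ be a side of the cut with at most $q/2$ nodes. Remove from $Y$ the edges touching $S'$, and add the noncore edges of $\delta(S)$. No strong component now crosses the cut, and no edge was restored inside the other side, so the invariant holds. Moreover, $u(Y)$ drops by at least $w(S')/2-w(S')/10=\Omega(u(Y)/\log^3n)$.

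After $\tilde O(1)$ iterations $Y$ is empty. Delete the cores, order the strong components topologically, and recurse in each. The depth is $O(\log n)$ and the total time is $\tilde O(n^{\omega+\varepsilon})$. In the final order, every edge outside the cores points forward.

For each core $X$, insert a new node $z_X$ just after the first node of the subgraph in which $X$ was chosen. Replace each $ab\in X$ by $az_X$ and $z_Xb$, both of capacity $u_{ab}$. Merge parallel edges by adding their capacities, and call the result $G^+$. Each gap lies within the span of $O(\log n)$ of the subgraphs, and each subgraph has $\tilde O(1)$ cores. A simple path has at most two edges at each new node, so it crosses a gap backward $\tilde O(1)$ times. Forward and backward crossings alternate, so $G^+$ is $\tilde O(1)$-ordered. It has $\tilde O(n)$ nodes.

Apply Lemma 3.1 to $G^+$, with $b=0$ on pairs that involve a new node. Give each $ab\in X$ the length $y_{az_X}+y_{z_Xb}$. This preserves $u\cdot y$, and distances in $G$ are at least those in $G^+$. The flow through $z_X$ defines a demand bounded by $\tilde O(1)$ times weights that are routable in the subgraph of $X$. Rerouting all these demands adds congestion $\tilde O(1)$ in $G$. ∎

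### 3.2. The Algorithm

Consider a $\kappa$-ordered graph with $N$ nodes, $m'$ edges and largest capacity $U$. After adding isolated nodes, $N$ is a power of two. A *block* of depth $j$ is a dyadic interval of $N/2^j$ nodes. The *home* of a path is the smallest block containing it.

Put $\gamma=1/(2\kappa\log N+1)$ and $p_\ell=(1+\gamma)^\ell/(m'U)$ for $0\le\ell\le\Lambda$, where $\Lambda$ is the first index with $p_\Lambda\ge3$. Thus $\Lambda=\tilde O(1)$ and $p_\Lambda\le6$. Also put $\eta=1/(2\Lambda+2)$ and $\Gamma=6N^3(\Lambda+1)$.

The algorithm buys units of edges and joins them into walks. After $k$ units of an edge $e$ have been bought, the next unit has price
$$y_e=\frac{2^{\lfloor k/(\Gamma u_e)\rfloor}}{m'u_e}.$$

An *item* $a=(s,t,\ell)$, with $s\neq t$, has a stock of $(s,t)$-walks, initially empty. These walks have *class* $\ell$ and *value* $p_\ell$, and only their number is stored. If $q_a$ walks have been taken from the stock so far, its *limit* is $M_a=6N+\eta q_a$. The item is *low* if its stock is at most $M_a/3$, and *full* if its stock is at least $2M_a/3$.

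We use three operations on a block $B$.

* **Buy$(B)$.** For each edge $st$ inside $B$ and each $\ell$, buy as many units for $(s,t,\ell)$ as its limit allows, at prices at most $p_\ell$.
* **Join$(B,\ell_1,\ell_2)$.** Let $\ell$ be least with $p_\ell\ge p_{\ell_1}+p_{\ell_2}$. If there is no such $\ell$, do nothing. A triple $(s,v,t)$ of distinct nodes of $B$ is *active* if $(s,v,\ell_1)$ and $(v,t,\ell_2)$ are not low and $(s,t,\ell)$ is not full. Applying the triple takes a walk from each of the first two items and stocks their concatenation in the third. While active triples exist, apply all of them simultaneously, $\tau=\max\{1,\lfloor T/3\rfloor\}$ times each. Here $T$ is the sum of the earlier values of $\tau$ in this operation.
* **Sweep$(B)$.** If $|B|>1$, sweep each half of $B$ twice. Then perform Buy$(B)$ and all the operations Join$(B,\ell_1,\ell_2)$ in a fixed order.

A *pass* sweeps the whole node set. It then *delivers* stocked $(s,t)$-walks, for every pair, until none is left or $\Gamma b_{st}$ have been delivered in total. We perform $\tilde O(1)$ passes, their number being fixed below. We return the final prices $y$, and as $x_{st}$ the number of delivered $(s,t)$-walks divided by $\Gamma$.

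**Lemma 3.4.** *Stocks stay between zero and their limits, and a pass takes time $\tilde O(N^{\omega+\varepsilon})$. For each item there are at most $\Delta=\tilde O(1)$ disjoint time intervals in which it goes from full to low.*

**Proof.** During a Join, each stock moves in one direction and limits do not decrease, so the active set only shrinks. A step with $\tau=1$ changes a stock by at most $2N\le M_a/3$. Any other step changes it by at most a third of its earlier change in this Join, and so again by at most $M_a/3$. By the definition of an active triple, stocks stay in range.

No unit is bought at a price above 6, so $O(\Gamma u_e\log n)$ units of $e$ are bought. A bought unit passes through each class at most once, so all $q_a$ and $M_a$ are polynomially bounded. A triple that is still active has taken $T$ walks from one stock, so a Join has $O(\log n)$ steps. In each step, three products of $0/1$ matrices count the active triples at every item. A sweep of $b$ nodes therefore takes time $f(b)=4f(b/2)+\tilde O(b^{\omega+\varepsilon})$. Since $\omega\ge2$, we get $f(N)=\tilde O(N^{\omega+\varepsilon})$.

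Suppose that a full item with limit $M$ becomes low after $k$ further walks are taken. Then $2M/3-k\le(M+\eta k)/3$, so $k\ge M/4$. The limit thus grows by a factor of at least $1+\eta/4$. This can happen $O(\eta^{-1}\log n)$ times. ∎

**Proof of Lemma 3.1.** By Lemma 3.3 we may use the algorithm above. Run $\Delta+4(1+\Delta)\kappa\log N+1$ passes. Property 1 follows from the bound on the number of bought units.

For property 2, let $Z$ be the final value of all stocked and delivered walks. Joins never decrease value, so $Z$ is at least the total price paid. Summing a geometric series on each edge gives $Z\ge\Gamma(u\cdot y-1)$.

Fix $\ell$. The value of the stocked and delivered walks of class at least $\ell$ never decreases, and creating a walk of class $\ell$ raises it by $p_\ell$. So the walks ever created in one class have total value at most $Z$. Bounding each stock by its limit, we obtain
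$$Z\le6\Gamma\sum x_{st}+6\Gamma+\eta(\Lambda+1)Z.$$
Since $\eta(\Lambda+1)=1/2$, it follows that $u\cdot y\le12\sum x_{st}+13$.

For property 3, suppose that $x_{st}<b_{st}$ and that some simple $(s,t)$-path $P$ has final length below 1. Split $P$ recursively into a binary tree of subpaths. A subpath with at least two edges and home $B$ has an edge crossing the middle of $B$; split the subpath at an end of that edge that is interior to it. Distinct splits use distinct nodes of $P$, so each block is home to at most $2\kappa$ internal tree nodes. In particular, the tree has height at most $2\kappa\log N$.

Assign to each tree node an item whose endpoints are those of its subpath. A leaf $e$ gets the least class with $p_\ell\ge y_e$. An internal node gets the class obtained by joining its children. All these classes exist, because $(1+\gamma)^{2\kappa\log N+1}y(P)<3$.

Let $j(v)$ be the depth of the home of a tree node $v$. A *check* of $v$ is the end of the corresponding Buy or Join in its home, so there are $2^{j(v)}$ checks per pass. A check *fails* if the item of $v$ is not full at that moment. Let $F(v)$ count the failed checks. Prices only increase, so $F(v)=0$ at the leaves.

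When a check of an internal node $v$ fails, the item of some child $w$ is low. Unless this is the first check of $v$, there were $2^{j(w)-j(v)}$ checks of $w$ since the previous one. Either all of these failed, or the item of $w$ went from full to low in this interval. Hence
$$\frac{F(v)}{2^{j(v)}}\le\sum_{w\text{ child of }v}\left(\frac{F(w)}{2^{j(w)}}+\frac{1+\Delta}{2^{j(v)}}\right).$$
There are $2^j$ blocks of depth $j$, so $\sum_v2^{-j(v)}\le2\kappa\log N$ over the internal nodes. Summing over the tree, the root $r$ satisfies
$$F(r)/2^{j(r)}\le4(1+\Delta)\kappa\log N.$$
This bounds the number of passes in which all checks of $r$ fail. In every other pass the item of $r$ becomes full and is then emptied, because $x_{st}<b_{st}$. There are at most $\Delta$ such passes, which contradicts the number of passes performed. ∎

**Proof of Theorem 1.1.** A transitive closure tests whether $opt=0$. If not, apply Lemma 3.1 with $b_{st}=\infty$ on $K$ and $b_{st}=0$ elsewhere. All the routed flow crosses an optimal multicut, so $\sum x_{st}=\tilde O(opt)$. Hence $y(E)\le u\cdot y=\tilde O(opt)$, and every pair of $K$ is at distance at least 1. Now apply Theorem 1.2. ∎

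**Proof of Theorem 1.3.** Let $D$ denote the demands and $\Phi$ the optimal sparsity. A transitive closure tests whether $\Phi=0$. If not, multiply the capacities by the total demand, so that $\Phi\ge1$.

For $\theta=1,2,4,\dots$, start with $K'=K$ and repeat the following while $K'\ne\emptyset$. Apply Lemma 3.1 with $b=\theta D$ on $K'$ and $b=0$ elsewhere, and let $K''$ be the set of pairs with $x_{st}<b_{st}$. If $D(K'')>D(K')/2$, round $y$ by Theorem 1.2 and stop. Otherwise replace $K'$ by $K''$.

If $K'$ becomes empty, this takes $O(\log n)$ repetitions. Then $\theta D$ can be routed with congestion $\tilde O(1)$, and so $\theta=\tilde O(\Phi)$. Since $\Phi\ge1$, the algorithm therefore stops at a value $\theta=\tilde O(\Phi)$. At that point $u\cdot y=O(\theta D(K''))$, and the rounded set separates $K''$. Its expected sparsity is $\tilde O(n^{1/3})\Phi$. ∎
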